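\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{step}{\sc Step}[section]
\def\R{\mathbb R}\def\HH{\mathbb H}\def\Z{\mathbb Z}
\def\cP{\mathcal P}\def\cR{\mathcal R}\def\cC{\mathcal C}\def\cU{\mathcal U}
\def\ii{\mathrm i}\def\vep{\varepsilon}
\def\la{\langle}\def\ra{\rangle}
\def\Var{\mathrm{Var}}\def\Cov{\mathrm{Cov}}
\def\qed{\hfill$\Box$}

\begin{document}

\begin{center}
{\large\bf A Sharp Dimension Threshold for Root-$n$ Inference at Almost Every Index in Errors-in-Variables Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study estimation and testing of a $q$-index regression with unknown link when the $p$ covariates carry an additive error of unknown law, and a validation sample of size at least proportional to the sample size $n$ is available. No linearity or normality condition is imposed. The design density is bounded, compactly supported and positive on a ball, and has $t\ge0$ square integrable derivatives, where $p+2t>2q$. The link is nondegenerate and has more than $1+q/2$ derivatives. The error is ordinary smooth of order $\kappa$ and has all moments.
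If $p+2t\ge q+2\kappa$, then for every such design and almost every index space an explicit estimator is root-$n$ asymptotically normal, and an omnibus test detects departures of order $n^{-1/2}$.
If $p+2t<q+2\kappa$ and the error is, for example, generalized Laplace, there is a design under which every estimator is polynomially slower at almost every index, in the worst case over links, even when the design and the error law are known.
Thus, for a single index, multivariate Laplace error and no smoothness of the design, five covariates are enough and four are not.
We also find the exact rate exponent in a range of parameters below the threshold. For normal errors and a binary response we construct, in every dimension, a design with a logarithmic lower bound at almost every index.
\end{abstract}

\section{Introduction}

Let a response $Y$, an unobserved covariate $X\in\R^p$ and its surrogate $W$ satisfy
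\begin{equation}\label{model}
Y=\mu(X)+\vep,\qquad W=X+U,
\end{equation}
where $E(\vep|X)=0$ and $U$ is independent of $(X,\vep)$. The laws of $X$ and $U$ are unknown. We observe $n$ copies of $(Y,W)$ and an independent validation sample of $N$ copies of $(X,W)$. For a given $1\le q<p$, the problem is to test
\[
H_0:\ \mu(x)=G(B^\top x)\quad\mbox{for some function $G$ and some $p\times q$ orthonormal matrix $B$},
\]
and to estimate the column space of $B$ when $H_0$ holds.

Koul, Xie and Zhu (2016) used this structure to free lack-of-fit tests in (\ref{model}) from the curse of dimensionality. Their test of a parametric single-index model adapts to the alternative through an estimator of $B$ with rate $(n\wedge N)^{-1/2}$. They obtain it from inverse regression on the surrogate, and they assume that $E(Y|W)$ depends only on $B^\top W$. This raises the question of when an index structure can be estimated and checked at the parametric rate for a general design, and of how the answer depends on $p$.

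Surrogate inverse regression goes back to Carroll and Li (1992), and needs $E(X|B^\top X)$ to be linear. Lue (2004) and the exact invariance law of Li and Yin (2007) use normal covariates and errors. Nghiem et al.\ (2023) use a normal model for $X$ given $Y$. For other designs, Li and Yin (2007) follow Hall and Li (1993): the required conditions hold approximately, for most $B$, as $p\to\infty$. With $p$ fixed, the error of this approximation does not vanish as $n$ grows. The SIMEX estimator of Yang, Tong and Li (2019) depends on an extrapolation function. Deconvolution estimators of average derivatives reach the rate $n^{-1/2}$ under smoothness conditions on the design density; see Fan (1995) and Dong, Otsu and Taylor (2021). On the testing side, Stute and Zhu (2005) check a single-index structure when $X$ is observed, while Hall and Ma (2007) and Otsu and Taylor (2021) allow measurement error and treat parametric hypotheses.

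We keep the viewpoint of Hall and Li, in which the design is given and a statement is sought for most indices, but we hold $p$ fixed. Suppose the design density has Sobolev smoothness $t\ge0$ and the characteristic function of $U$ decays like $|u|^{-\kappa}$. Under the assumptions of Section 3, and when $p+2t>2q$, we show that root-$n$ inference is possible for every design and almost every $B$ if and only if
\begin{equation}\label{thr}
p+2t\ \ge\ q+2\kappa .
\end{equation}
For fixed $\kappa$, additional covariates therefore help. Each one is worth half a derivative of the design density, and when $p\ge q+2\kappa$ the density need not even be continuous.

Sufficiency rests on the fact that almost every $q$-dimensional marginal of a density is smoother than the density by $(p-q)/2$ derivatives. This fact is classical in the theory of projections that began with Marstrand (1954); see Falconer (1982), Peres and Schlag (2000) and Mattila (2015). Its statistical use needs care, because the indices at which it fails may be dense. Our criterion uses the extra smoothness only at the true index.

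Necessity is the more delicate half. A least favourable design tailored to one index is of no use, since a single design has to be unfavourable at all indices together. We build a design whose frequencies come close to every line through the origin in a suitable subspace, like the trees in P\'olya's orchard problem, and yet lie far from each other. For any $B$, an undetectable oscillation of the link resonates with the nearby frequencies and imitates any prescribed small polynomial change of $\mu$. The idea that two undetectable oscillations can combine to move a smooth parameter is familiar from Ritov and Bickel (1990) and Robins et al.\ (2009).

Section 2 constructs the estimator and the test. Section 3 gives their limit laws and the lower bounds. Section 4 works out examples, and the Appendix contains the proofs.

We write $(y_i,w_i)$, $i\le n$, for the primary data and $(\tilde x_j,\tilde w_j)$, $j\le N$, for the validation data. Put
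\[
m=\frac{nN}{n+N},\qquad k=p-q,\qquad \gamma=t+\frac k2 ,
\]
so that (\ref{thr}) reads $\gamma\ge\kappa$. Limits are taken as $m\to\infty$. The letters $\theta$ and $B$ denote $p\times q$ orthonormal matrices, $B_\perp$ is an orthonormal complement, and $d(\theta,B)$ is the operator norm of $\theta\theta^\top-BB^\top$. ``Almost every $B$'' refers to the invariant measure on the Grassmann manifold of column spaces, which has dimension $qk$. Further, $e_x(u)=\exp(\ii u^\top x)$ and $\la u\ra=(1+|u|^2)^{1/2}$. The characteristic functions of $X$ and $U$ are $\phi_X$ and $\phi_U$, and $H^t$ and $C^s$ are the Sobolev and H\"older spaces, with rotation invariant norms.

\section{Methodology development}

\subsection{Test construction and estimation of $B$}

1). {\it Population criterion.} Let $h_\theta$ be the density of $\theta^\top X$. For a function $g$ define
\begin{equation}\label{Lam}
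\Lambda_\theta g(\xi)=E\big[e_\xi(X)\,h_\theta(\theta^\top X)\{g(X)-E(g(X)|\theta^\top X)\}\big],\qquad \xi\in\R^p,\ |\xi|\le1 .
\end{equation}
We regard this as an element of the real Hilbert space $\HH$ of square integrable functions $v$ on the unit ball with $v(-\xi)=\overline{v(\xi)}$, whose norm is written $\|\cdot\|$. For bounded $X$ the right side is entire in $\xi$. Hence
\begin{equation}\label{ker}
\Lambda_\theta g=0\quad\Longleftrightarrow\quad g(X)\mbox{ is almost surely a function of }\theta^\top X .
\end{equation}
The exponential weights are those of Bierens (1982). Density weighting is used as in Zheng (1996) and Delgado and Gonz\'alez Manteiga (2001). Related estimating equations for error-free dimension reduction appear in Ma and Zhu (2012).

2). {\it Sample criterion.} Let $\hat\phi_X$ and $\hat\phi_U$ be the empirical characteristic functions of the $\tilde x_j$ and of the $\tilde w_j-\tilde x_j$. Estimate $\psi(u)=E[Ye_X(u)]$ by
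\[
\hat\psi(u)=\frac1n\sum_{i=1}^ny_i\,e_{w_i}(u)\Big/\hat\phi_U(u).
\]
Let $\chi:\R^q\to[0,1]$ be smooth and radial, equal to 1 for $|\omega|\le1$ and to 0 for $|\omega|\ge2$. For a cutoff $T$ and functions $a,b$ on $\R^p$, put
\[
[a,b]_\theta(\xi)=\frac1{(2\pi)^q}\int\chi(\omega/T)\{a(\xi+\theta\omega)b(-\theta\omega)-a(\theta\omega)b(\xi-\theta\omega)\}\,d\omega .
\]
Our estimator of $\Lambda_\theta\mu$ is $\hat V(\theta)=[\hat\psi,\hat\phi_X]_\theta$. We set $\hat V=0$ if $\hat\phi_U$ has a zero in $|u|\le2T+1$. The estimator of $B$, taken measurable, and the test statistic are
\[
\hat B\in\arg\min_\theta\|\hat V(\theta)\|,\qquad S_n=m\|\hat V(\hat B)\|^2 .
\]

3). {\it Critical value.} Choose $M\to\infty$ with $m/M\to\infty$. Form $M$ disjoint blocks, each with $\lfloor n/M\rfloor$ primary and $\lfloor N/M\rfloor$ validation observations, and compute the statistic from each block as if it were the whole data set. Reject $H_0$ at level $\alpha$ when $S_n$ exceeds the upper $\alpha$ quantile $\hat c$ of these $M$ values. This is a form of subsampling (Politis and Romano 1994).

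\subsection{Regular indices}

Call $B$ {\it $\nu$-regular} if
\[
\mathcal E_\nu(B)=\sup_{|\xi|\le1}\int_{\R^q}|\phi_X(\xi+B\omega)|^2\la\omega\ra^{2\nu}d\omega<\infty .
\]
The next result is the version of the classical projection theorems that we need.

\begin{prop}\label{proj}
Let $X$ have a compactly supported density in $H^t$, $t\ge0$. Then almost every $B$ is $\gamma$-regular. For $t\le\nu<\gamma$, the index spaces that are not $\nu$-regular form a set of Hausdorff dimension at most $qk-2(\gamma-\nu)$.
\end{prop}

\section{Asymptotic distributions and lower bounds}

\subsection{Limiting null distribution}

\noindent{\bf Assumptions:}

\noindent(f). $X$ has a bounded density $f\in H^t$, $t\ge0$, which vanishes outside a ball $\cC$ and is positive almost everywhere on an open ball $D$.

\noindent(G). $\|G\|_{C^s(\R^q)}\le L$ with $s>1+q/2$, and $\int_D\nabla G(B^\top x)\nabla G(B^\top x)^\top dx\ge L^{-1}I_q$.

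\noindent(e). $E(e^{|\vep|}|X)\le L$.

\noindent(U1). $U$ has all moments, $|\phi_U(u)|\ge c\la u\ra^{-\kappa}$ and $|\nabla\phi_U(u)|\le C|\phi_U(u)|$, where $\kappa,c>0$.

\noindent(T). $T=m^{1/(2\kappa+2\tau)}$ for a constant $\tau>1+q/2$.

\medskip
With $f$, the law of $U$, $s$ and $L$ fixed, let $\cP(B)$ be the set of models (\ref{model}) with $\mu=G(B^\top\cdot)$ that satisfy (G) and (e). For $t=0$, (f) contains no smoothness requirement.

Define a linear map $J:\R^{k\times q}\to\HH$ by
\[
JA=\Lambda_B\big[x\mapsto x^\top B_\perp A\nabla G(B^\top x)\big].
\]
We shall see that $J$ is injective. Let $J^+$ be its least squares inverse and $\Pi=I-JJ^+$. We shall also see that, when $B$ is $\kappa$-regular, the random elements
\begin{equation}\label{zeta}
\zeta_{1T}=[Ye_W/\phi_U,\phi_X]_B,\qquad \zeta_{2T}=-[\psi e_U/\phi_U,\phi_X]_B,\qquad \zeta_{3T}=[\psi,e_X]_B
\end{equation}
have mean square limits $\zeta_1,\zeta_2,\zeta_3$ in $\HH$ as $T\to\infty$. If $N/n\to\lambda\in[0,\infty]$, let $\Z$ be the centred Gaussian element with covariance
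\[
\frac{\lambda}{1+\lambda}\Cov(\zeta_1)+\frac1{1+\lambda}\{\Cov(\zeta_2)+\Cov(\zeta_3)\},
\]
read as $\Cov(\zeta_1)$ when $\lambda=\infty$.

\begin{theo}\label{est}
Suppose (f), (U1) and (T) hold and $B$ is $\nu$-regular with $\nu>q/2$. Put $\sigma=\min(s,\nu+1)$.

\noindent(i) Let $\nu\ge\kappa$ and $\tau<\sigma$. Then $d(\hat B,B)=O_p(m^{-1/2})$ and $S_n=O_p(1)$, uniformly over $\cP(B)$. If also $N/n\to\lambda\in[0,\infty]$, then under each model in $\cP(B)$,
\[
\sqrt m\,(\hat B\hat B^\top-BB^\top)\to_D B_\perp AB^\top+BA^\top B_\perp^\top,\qquad S_n\to_D\|\Pi\Z\|^2 ,
\]
where $A=J^+\Z$ is a nondegenerate normal matrix and $\Pi\Z$ has nonzero covariance.

\noindent(ii) Let $\nu<\kappa$ and $\tau=\sigma$. Then $d(\hat B,B)=O_p(m^{-(\sigma+\nu)/(2\sigma+2\kappa)})$, uniformly over $\cP(B)$.
\end{theo}

\subsection{Asymptotic power}

\begin{theo}\label{test}
(i) Under the conditions of Theorem \ref{est}(i), with $N/n\to\lambda$, take a model in $\cP(B)$ and add $m^{-1/2}\Delta(X)$ to its response, where $\Delta$ is bounded and measurable. Then
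\[
P(S_n>\hat c)\to P\big(\|\Pi\Z+\Pi\Lambda_B\Delta\|^2>c_\alpha\big),
\]
where $c_\alpha$ is the upper $\alpha$ quantile of $\|\Pi\Z\|^2$. The limit is $\alpha$ for $\Delta=0$. The shift $\Pi\Lambda_B\Delta$ vanishes if and only if, for some function $H$ and matrix $A$,
\[
\Delta(X)=H(B^\top X)+X^\top B_\perp A\nabla G(B^\top X)\quad\mbox{almost surely}.
\]
(ii) Suppose (f), (e), (U1) and (T) hold, $\mu$ is bounded, and there is no $\theta$ for which $\mu(X)$ is almost surely a function of $\theta^\top X$. Then $P(S_n>\hat c)\to1$.
\end{theo}

The directions with zero shift are the first order changes of the link and of the index within $H_0$. In every other direction the limiting power tends to one as $\Delta$ is scaled up.

\subsection{Sharpness of the threshold}

For the converse we need the error to smooth in all directions.

\medskip
\noindent(U2). $|\phi_U(u)|\le C\la u\ra^{-\kappa}$, and $U$ has a density $f_U$ that is bounded away from zero on compact sets. Outside some ball, $f_U$ is smooth and $|\partial^lf_U|\le C_lf_U$ for every multi-index $l$.

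\medskip
The generalized Laplace laws, with $\phi_U(u)=(1+u^\top\Sigma u)^{-\kappa/2}$ and $\Sigma$ positive definite, satisfy both (U1) and (U2). Their densities are Bessel kernels after a linear change of variables. For $\kappa>\gamma$ define
\[
\vartheta=\min\Big\{\kappa-\gamma,\ \frac{\kappa}{k+1}\Big\},\qquad \rho(s)=\frac{s+\gamma}{2(s+\gamma+\vartheta)}<\frac12 .
\]
We consider three settings, each with a target accuracy $\epsilon_n$.

\smallskip
\noindent(a). $Y\in\{0,1\}$, (U2) holds with $\kappa>\gamma$, and $\epsilon_n=n^{-\rho}$ with $\rho>\rho(s)$.

\noindent(b). $\vep\sim N(0,1)$ is independent of $X$, (U2) holds with $\kappa>\gamma$, and $\epsilon_n=n^{-\rho}$ with $\rho>\rho(s\vee\kappa)$.

\noindent(c). $Y\in\{0,1\}$, $U$ is nonsingular normal, and $\epsilon_n=(\log n)^{-\rho}$ with $\rho>(4p+5)(s+\gamma+1)$.

\smallskip
Let $\cP_0(B)$ be the part of $\cP(B)$ with the stated type of response, and let $\mu_B(x)=1/3+|B^\top x|^2$.

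\begin{theo}\label{low}
Let $t\ge0$, $s>1+q/2$, and let $L$ be large enough, depending on $p,q,s$. In each of the settings (a)--(c) there is a density $f$ satisfying (f), with $D=\{|x|<1/2\}$, for which the following statements hold. The sizes $N=N(n)$ are arbitrary, and the procedures may depend on $f$ and on the law of $U$.

\noindent(i) For every sequence of estimators $\tilde B_n$ and almost every $B$,
\[
\limsup_{n\to\infty}\ \sup_{P\in\cP_0(B)}P\{d(\tilde B_n,B)>\epsilon_n\}\ge1/3 .
\]
(ii) Take any $B$, any real polynomial $Q$, and any sequence of tests whose supremum rejection probability over $\cP_0(B)$ has upper limit at most $\alpha$. Then the power against $\mu=\mu_B+\epsilon_nQ$ has lower limit at most $\alpha$.
\end{theo}

Say that a rate $r_n$ is {\it attainable almost everywhere} if, for every design satisfying (f), some estimator has error $O_p(r_n)$ uniformly over $\cP(B)$ for almost every $B$. Proposition \ref{proj}, Theorem \ref{est} with $\nu=\gamma$, and Theorem \ref{low} give our main conclusion.

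\begin{coro}\label{main}
Suppose $U$ satisfies (U1) and (U2), $p+2t>2q$, $s>1+q/2$, $L$ is large enough and $\liminf N/n>0$.

\noindent(i) The rate $n^{-1/2}$ is attainable almost everywhere if and only if $p+2t\ge q+2\kappa$.

\noindent(ii) If $\gamma<\kappa\le\gamma(k+1)/k$ and $s\le\gamma+1$, then $n^{-\rho}$ is attainable almost everywhere if and only if
\[
\rho\le\frac{s+t+(p-q)/2}{2(s+\kappa)} .
\]
In both cases the rate is attained by $\hat B$, which uses neither $f$ nor the law of $U$ beyond the exponents that determine $T$.
\end{coro}

\begin{rema}{\rm
By setting (b), part (i) remains true for independent normal regression errors. The upper bounds are uniform in the link but not in $B$, and the choice of $T$ is not adaptive. Below the threshold and outside the range of part (ii), our upper and lower exponents differ, and we do not know the exact one.}
\end{rema}

\section{Examples}

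{\bf Example 1.} Let $U$ be multivariate Laplace, so that $\kappa=2$ in every dimension. Take $q=1$, $t=0$, $s=2$ and $N\ge n$. The supremum of the exponents $\rho$ for which $n^{-\rho}$ is attainable almost everywhere is as follows.
\begin{center}
\begin{tabular}{c|cccc}
$p$&2&3&4&$\ge5$\\\hline
exponent&at most $5/14$&between $3/8$ and $9/22$&$7/16$&$1/2$
\end{tabular}
\end{center}
For $p\ge6$, taking $\nu=2$ shows that $\hat B$ is root-$n$ consistent outside a set of directions of Hausdorff dimension at most 4, however large $p$ is.

\medskip
{\bf Example 2.} Suppose $p_0\ge1$ covariates have independent Laplace errors and the others are observed exactly. Then (U1) holds with $\kappa=2p_0$. For $q=1$, root-$m$ inference holds at almost every index, with no smoothness of the design, once $p\ge4p_0+1$. Condition (U2) fails here, so we do not claim that this bound is necessary. If all covariates have independent Laplace errors, then $\kappa=2p$ grows with $p$, and (\ref{thr}) requires a smooth design.

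\section{Appendix. Proofs}

Section 5.1 proves Proposition \ref{proj}, Sections 5.2 and 5.3 prove the limit theorems, and Section 5.4 proves the lower bounds. The constants $c,C$ may change from line to line.

\subsection{Proof of Proposition \ref{proj}}

Put $\phi^*(u)=\sup_{|v|\le2}|\phi_X(u+v)|$. By Sobolev embedding,
\[
\phi^*(u)^2\le C\sum_{|l|\le p}\int_{|v|\le3}|\partial^l\phi_X(u+v)|^2dv .
\]
Each $x^lf$ is in $H^t$, so $\int\phi^*(u)^2\la u\ra^{2t}du<\infty$. If $|\xi|\le1$ and $|y|\le1$, then $|\phi_X(\xi+B\omega)|\le\phi^*(B\omega+B_\perp y)$. Integration over $y$ gives
\[
\mathcal E_\nu(B)\le C\int 1\{|B_\perp^\top u|\le1\}\,\phi^*(u)^2\la u\ra^{2\nu}du .
\]
For $|u|\ge2$, the spaces with $|B_\perp^\top u|\le1$ lie within distance $C/|u|$ of the submanifold of spaces containing $u$, which has dimension $(q-1)k$. They can therefore be covered by $C|u|^{(q-1)k}$ balls of radius $1/|u|$.

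Let $\varpi$ be a finite measure giving mass at most $Cr^{qk-2(\gamma-\nu)}$ to every ball of radius $r$. The set just described then has mass at most $C\la u\ra^{2t-2\nu}$, and Fubini's theorem yields $\int\mathcal E_\nu\,d\varpi<\infty$. For $\nu=\gamma$ we may take the invariant measure, which proves the first claim. If the Borel set $\{\mathcal E_\nu=\infty\}$ had dimension above $qk-2(\gamma-\nu)$, it would carry a nonzero measure of this kind by Frostman's lemma (Mattila 2015, Chapter 2). This is a contradiction. \qed

\subsection{Proof of Theorem \ref{est}}

All order bounds in this subsection are uniform over $\cP(B)$. Let $K$ be the even Schwartz function with Fourier transform $\chi$, and put $K_T=T^qK(T\cdot)$. With $X'$ an independent copy of $X$, define
\[
\Lambda_{\theta,T}\,g(\xi)=E\big[g(X)K_T(\theta^\top(X-X'))\{e_\xi(X)-e_\xi(X')\}\big].
\]
Fourier inversion gives $V_T(\theta):=[\psi,\phi_X]_\theta=\Lambda_{\theta,T}\,\mu$. Near $B$ we use the chart
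\[
\theta_A=(B+B_\perp A)(I+A^\top A)^{-1/2}=B+B_\perp A+O(|A|^2).
\]

\begin{step}\label{s1}
As operators from $L^2(\cC)$ to $\HH$, $\Lambda_\theta$ is norm continuous in $\theta$, and $\Lambda_{\theta,T}\to\Lambda_\theta$ in norm, uniformly in $\theta$. Moreover $\|JA\|\ge c|A|$, and $\|\Lambda_\theta\mu\|$ is bounded away from zero when $d(\theta,B)$ is.
\end{step}
{\it Proof:} For $g$ supported in $\cC$, let $\cR_\theta g(z)=\int g(\theta z+\theta_\perp y)dy$. Then $\|\cR_\theta g\|_2\le C\|g\|_2$ and $\|\cR_\theta g\|_\infty\le C\|g\|_\infty$. The map $\theta\mapsto\cR_\theta g\in L^2(\R^q)$ is continuous for continuous $g$, and so for all $g\in L^2(\cC)$ by approximation. Thus $h_{\theta,\xi}=\cR_\theta(e_\xi f)$ is continuous in $(\theta,\xi)$ and ranges over a compact subset of $L^2$. On this set $K_T*h\to h$ uniformly. Now
\[
\Lambda_{\theta,T}\,g(\xi)=\int\cR_\theta(ge_\xi f)\,(K_T*h_{\theta,0})-\int\cR_\theta(gf)\,(K_T*h_{\theta,\xi}),
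\]
and (\ref{Lam}) is the same expression without $K_T$. The first sentence follows.

If $g$ is continuous and $\Lambda_\theta g=0$, then by (\ref{ker}) and (f) its distributional derivatives along $\theta_\perp$ vanish on $D$. Hence $\Lambda_\theta\mu=0$ implies $\theta_\perp^\top B\nabla G(B^\top x)=0$ on $D$, and (G) gives $d(\theta,B)=0$. Likewise $JA=0$ implies $A\nabla G(B^\top x)=0$ on $D$, so $A=0$. On any ball, the links in (G) have compact closure in $C^1$, and the matrix inequality in (G) persists on the closure. Continuity and compactness give the uniform lower bounds. \qed

\begin{step}\label{s2}
$V_T(\theta_A)=V_T(B)-JA+o(|A|)$ as $A\to0$ and $T\to\infty$.
\end{step}
{\it Proof:} Write $V_T(\theta)=b_T(\theta)+\Lambda_{\theta,T}[\mu-G(\theta^\top\cdot)]$, where $b_T(\theta)=\Lambda_{\theta,T}[G(\theta^\top\cdot)]$. Since $s>3/2$, on $\cC$ we have
\[
\mu(x)-G(\theta_A^\top x)=-x^\top B_\perp A\nabla G(B^\top x)+O(|A|^{3/2}).
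\]
By Step \ref{s1}, the second term of $V_T(\theta_A)$ is $-JA+o(|A|)$. It remains to show that the derivative of $b_T$ tends to zero uniformly. Put $Z=\theta^\top X$ and $Z'=\theta^\top X'$. Exchanging $X$ and $X'$ in one term gives
\begin{equation}\label{bT}
b_T(\theta)(\xi)=E\big[e_\xi(X)K_T(Z-Z')\{G(Z)-G(Z')\}\big].
\end{equation}
Its derivative in the entry $\theta_{jl}$ is
\begin{align*}
&E\big[e_\xi(X)(X_j-X_j')\,\partial_lK_T(Z-Z')\{G(Z)-G(Z')\}\big]\\
&\qquad+E\big[e_\xi(X)K_T(Z-Z')\{X_j\partial_lG(Z)-X_j'\partial_lG(Z')\}\big].
\end{align*}
Replace $G(Z)-G(Z')$ by $\nabla G(Z)^\top(Z-Z')$, and $\partial_lG(Z')$ by $\partial_lG(Z)$. The error is $O(T^{-1/2})$, because $\nabla G$ is H\"older of order $1/2$ and $Z'$ has a bounded density. What remains is
\[
\sum_{r=1}^qE\big[e_\xi(X)(X_j-X_j')\partial_rG(Z)K^{lr}_T(Z-Z')\big],
\]
where $K^{lr}(z)=\partial_l\{z_rK(z)\}$ and $K_T^{lr}=T^qK^{lr}(T\cdot)$. Each summand is at most $C\|K_T^{lr}*\cR_\theta f\|_2+C\|K_T^{lr}*\cR_\theta(x_jf)\|_2$ in modulus. Since $\int K^{lr}=0$, convolution with $K_T^{lr}$ tends to zero uniformly on compact subsets of $L^2$. \qed

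\begin{step}\label{s3}
$\|V_T(B)\|\le CT^{-\nu-\sigma}$.
\end{step}
{\it Proof:} Write $h_\xi=h_{B,\xi}$, whose Fourier transform is $\phi_X(\xi+B\omega)$. By regularity, the part of $h_\xi$ with frequencies $|\omega|>T/2$ has $L^2$ norm at most $CT^{-\nu}$. By (\ref{bT}),
\[
V_T(B)(\xi)=\int h_\xi\,\Gamma_Gh_0,\qquad \Gamma_Gh=G\,(K_T*h)-K_T*(Gh).
\]
Split $G=G_1+G_2$ with $G_1=K_{T/8}*G$. Then $G_1$ has spectrum in $|\omega|\le T/4$ and a bounded Lipschitz constant, and $\|G_2\|_\infty\le CT^{-s}$. The contribution of $G_2$ is
\[
\int G_2h_\xi\,(K_T*h_0-h_0)-\int G_2h_0\,(K_T*h_\xi-h_\xi)=O(T^{-s-\nu}).
\]
The operator $\Gamma_{G_1}$ annihilates functions with spectrum in $|\omega|\le T/2$, and its kernel is antisymmetric. We may therefore replace both $h_\xi$ and $h_0$ by their parts above $T/2$. The norm of $\Gamma_{G_1}$ on $L^2$ is at most $C\int|z||K_T(z)|dz\le C/T$. So $G_1$ contributes $O(T^{-2\nu-1})$. \qed

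\begin{step}\label{s4}
For any bounded $\mu$, under (f), (e), (U1) and (T), the function $\hat V-V_T$ and its derivative in $\theta$ are $o_p(1)$, uniformly in $\theta$ and $\xi$.
\end{step}
{\it Proof:} Fix $\eta$ with $0<2\eta<\tau-1-q/2$, and put $\ell=m^{-1/2}T^\eta=T^{\eta-\kappa-\tau}$. Let $\hat\beta(u)=n^{-1}\sum_iy_ie_{w_i}(u)$, which has mean $\psi\phi_U$. Let $\Xi$ be any of $\hat\beta,\hat\phi_X,\hat\phi_U$ or one of their first derivatives, minus its mean. The Marcinkiewicz--Zygmund inequality bounds the $r$th moments of $\Xi(u)$ and $\nabla\Xi(u)$ by $C_rm^{-r/2}$. For $r>p$, Sobolev embedding on unit cubes gives $E\sup_{|u|\le3T}|\Xi(u)|^r\le C_rT^pm^{-r/2}$. Taking $r$ large shows that this supremum is $O_p(\ell)$.

Since $T^\kappa\ell\to0$, with probability tending to one $|\hat\phi_U|\ge|\phi_U|/2$ and $|\nabla\hat\phi_U|\le C|\phi_U|$ on $|u|\le3T$. We have $\hat\psi-\psi=(\hat\beta-\psi\hat\phi_U)/\hat\phi_U$. Put $\psi_1=(\hat\beta-\psi\hat\phi_U)/\phi_U$. Then, uniformly on that ball,
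\begin{equation}\label{psi}
|\hat\psi-\psi|+|\nabla(\hat\psi-\psi)|=O_p(\ell)\la u\ra^\kappa,\qquad |\hat\psi-\psi-\psi_1|=O_p(\ell^2)\la u\ra^{2\kappa}.
\end{equation}
By bilinearity,
\begin{equation}\label{dec}
\hat V(\theta)-V_T(\theta)=[\hat\psi-\psi,\phi_X]_\theta+[\psi,\hat\phi_X-\phi_X]_\theta+[\hat\psi-\psi,\hat\phi_X-\phi_X]_\theta .
\end{equation}
Plancherel's theorem and the bound on $\cR_\theta$ show that $\phi_X$, $\psi$ and their gradients have bounded $L^2$ norms on the planes $\xi+\theta\R^q$. Differentiation in $\theta$ brings a factor at most $2T$ and a gradient of one argument. By the Cauchy--Schwarz inequality, (\ref{dec}) and its derivative are
$O_p(T^{1+\kappa+q/2}\ell+T^{1+\kappa+q}\ell^2)=o_p(1)$. \qed

\begin{step}\label{s5}
$\|\hat V(B)-V_T(B)\|=O_p(m^{-1/2}T^{(\kappa-\nu)_+})$. If $\nu\ge\kappa$ and $N/n\to\lambda$, then $\sqrt m\{\hat V(B)-V_T(B)\}\to_D\Z$ under each model, and $(\Z,v)_\HH$ has positive variance for every $v\ne0$.
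\end{step}
{\it Proof:} As $B^\top X$ has a bounded density, Plancherel's theorem gives, for a fixed function $a$,
\begin{equation}\label{pl}
E\big|[a,e_X]_B(\xi)\big|^2\le C\int\chi(\omega/T)^2\{|a(\xi+B\omega)|^2+|a(B\omega)|^2\}d\omega .
\end{equation}
The function $\hat\psi$ depends only on the primary data and the validation errors, so it is independent of the $\tilde x_j$. Given $\hat\psi$, the last term of (\ref{dec}) is a centred average. By (\ref{psi}) and (\ref{pl}) it is $O_p(N^{-1/2}T^{\kappa+q/2}\ell)=o_p(m^{-1/2})$. Next put
\[
I_T(\xi)=\int\chi(\omega/T)^2\{|\phi_X(-B\omega)|^2+|\phi_X(\xi-B\omega)|^2\}\la\omega\ra^{2\kappa}d\omega\le CT^{2(\kappa-\nu)_+}\mathcal E_\nu(B).
\]
By (\ref{psi}) and the Cauchy--Schwarz inequality, replacing $\hat\psi-\psi$ by $\psi_1$ in the first term of (\ref{dec}) costs $O_p(\ell^2T^{\kappa+q/2})I_T^{1/2}=o_p(m^{-1/2})I_T^{1/2}$.

What is left is the sum of three independent centred averages, of $n$, $N$ and $N$ copies of the elements (\ref{zeta}). Since $E(Y^2|W)\le C$ and $B^\top W$ has a bounded density, Plancherel's theorem gives $E|\zeta_{1T}(\xi)|^2\le CI_T(\xi)$. The Cauchy--Schwarz inequality gives $|\zeta_{2T}(\xi)|^2\le CI_T(\xi)$, and (\ref{pl}) gives $E|\zeta_{3T}(\xi)|^2\le C$. This proves the order bound.

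If $\nu\ge\kappa$, apply the same three bounds with $\chi(\omega/T)-\chi(\omega/T')$ in place of $\chi(\omega/T)$. By dominated convergence, the elements (\ref{zeta}) are Cauchy in mean square. We may replace them by their limits and apply the central limit theorem in $\HH$.

Finally, with $Z=B^\top X$, Fourier inversion gives
\[
E\{\zeta_1(\xi)|X\}=-\zeta_3(\xi)=G(Z)h_B(Z)\{e_\xi(X)-E(e_\xi(X)|Z)\}.
\]
For $v\ne0$, the function $a_v(x)=\int_{|\xi|\le1}e_\xi(x)\overline{v(\xi)}d\xi$ is real analytic, is not identically zero, and vanishes at infinity. The variances of $(\zeta_1,v)_\HH$ and $(\zeta_3,v)_\HH$ are both at least $E[G(Z)^2h_B(Z)^2\Var\{a_v(X)|Z\}]$. If this were zero, the derivatives of $a_v$ along $B_\perp$ would vanish on the nonempty open subset of $D$ where $\mu\ne0$, and hence everywhere. That would force $a_v=0$. \qed

\medskip
We now finish the proof. Steps \ref{s1} and \ref{s4} give $d(\hat B,B)=o_p(1)$. So, with probability tending to one, $\hat B$ spans the same space as $\theta_{\hat A}$ for some $\hat A=o_p(1)$. Note that $\hat V(\theta)$ depends only on the span of $\theta$. By Steps \ref{s2} and \ref{s4},
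\begin{equation}\label{lin}
\hat V(\theta_A)=\hat V(B)-JA+o_p(|A|),
\end{equation}
uniformly on any shrinking neighbourhood of $A=0$. Since $\|\hat V(\hat B)\|\le\|\hat V(B)\|$ and $\|JA\|\ge c|A|$, Steps \ref{s3} and \ref{s5} yield
\[
|\hat A|=O_p(\|\hat V(B)\|)=O_p\big(T^{-\nu-\sigma}+m^{-1/2}T^{(\kappa-\nu)_+}\big).
\]
As $m^{-1/2}=T^{-\kappa-\tau}$, this gives the order bounds in (i) and (ii).

In case (i), $T^{-\nu-\sigma}=o(m^{-1/2})$, so $\sqrt m\hat V(B)\to_D\Z$. Put $A^*=J^+\hat V(B)$. By (\ref{lin}),
\begin{align*}
\|\Pi\hat V(B)\|^2+\|J(\hat A-A^*)\|^2&=\|\hat V(\hat B)\|^2+o_p(1/m)\\
&\le\|\hat V(\theta_{A^*})\|^2+o_p(1/m)=\|\Pi\hat V(B)\|^2+o_p(1/m).
\end{align*}
Hence $\hat A=A^*+o_p(m^{-1/2})$ and $S_n=m\|\Pi\hat V(B)\|^2+o_p(1)$, and both limit laws follow. Nondegeneracy follows from Step \ref{s5} and the fact that $\HH$ has infinite dimension. \qed

\subsection{Proof of Theorem \ref{test}}

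(i) The criterion is linear in the responses. Under the local alternative it equals $\hat V+m^{-1/2}\hat V^\Delta$, where $\hat V^\Delta$ is computed from the responses $\Delta(x_i)$. By Steps \ref{s1} and \ref{s4}, $\hat V^\Delta(\theta)\to_p\Lambda_\theta\Delta$ uniformly in $\theta$. Thus (\ref{lin}) holds with $m^{-1/2}\Lambda_B\Delta+o_p(m^{-1/2})$ added to its right side. The argument following it gives $S_n\to_D\|\Pi\Z+\Pi\Lambda_B\Delta\|^2$.

In a block, the departure $m^{-1/2}$ is of smaller order than $(m/M)^{-1/2}$. The block statistics are therefore independent and identically distributed, with a law that converges to that of $\|\Pi\Z\|^2$. This limit is a nonzero weighted sum of independent $\chi_1^2$ variables, so its distribution function is continuous and strictly increasing on $(0,\infty)$. Chebyshev's inequality for the empirical distribution function gives $\hat c\to_pc_\alpha$. The shifted limit also has a continuous law, which proves the formula for the power. The shift vanishes exactly when $\Lambda_B\Delta=JA$ for some $A$, and (\ref{ker}) gives the stated description.

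(ii) By Steps \ref{s1} and \ref{s4}, $S_n/m\to_p\min_\theta\|\Lambda_\theta\mu\|^2$, which is positive by (\ref{ker}) and compactness. The same convergence within blocks gives $\hat c=O_p(m/M)=o_p(m)$. \qed

\subsection{Proof of Theorem \ref{low}}

Let $D=\{|x|<1/2\}$. Call a probability density {\it admissible} if it vanishes off $D$ and, on $D$, is positive and equals $\exp\{-1/(1-4|x|^2)\}$ times an entire function. For a power series $Q=\sum_lc_lx^l$, write $\|Q\|_*=\sum_l|c_l|$. This is a Banach algebra norm. The main work is the following construction at one scale.

\begin{lemm}\label{one}
In each of the settings (a)--(c), let $F$ be admissible and let $\eta>0$ be small. There are an integer $n>1/\eta$, a number $\delta\in[\epsilon_n/\eta,\eta]$ and an admissible $F'$ with
\[
\sup_D|F'/F-1|\le\eta,\qquad\|F'-F\|_{H^t}\le\eta,
\]
that have the following property. For every $B$ and every real polynomial $Q$ with $\|Q\|_*\le p^2$, there is an $H$ with $\|H\|_{C^s(\R^q)}\le\eta$ such that, under the design $F'$, the laws of $n$ primary observations for the regression functions
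\[
\mu_0=\mu_B+\delta Q\qquad\mbox{and}\qquad\mu_1=\mu_B+H(B^\top\cdot)
\]
are within $\eta$ in total variation.
\end{lemm}

\noindent{\it Proof:} In setting (b) we replace $s$ by $s\vee\kappa$, which only strengthens the bound on $H$. Here $T$ is a parameter that tends to infinity. Constants may depend on $F$, but not on $T$, $B$ or $Q$. Put
\begin{align*}
r&=\lceil\log^2T\rceil,\quad R=T^{1/(k+1)}r^{-p}&&\mbox{in (a) and (b)},\\
r&=R=\lfloor T^{1/(2p+2)}\rfloor&&\mbox{in (c)}.
\end{align*}
In all cases $R\to\infty$ and $R^{k+1}r^p=o(T)$. Also put
\[
a=T^{-s}/\log T,\qquad b=T^{-\gamma}r^{-p}/\log T,\qquad\delta=ab .
\]

1). {\it The frequencies.} Fix a subspace $\mathbb E\subset\R^p$ of dimension $k+1$. Let $\{\beta_j\}$ be a maximal $(6\sqrt p\,T)^{-1}$-separated subset of its unit sphere. It has at most $CT^k$ points. Consider the pairs $(j,l)$, where $l$ is a multi-index in $p$ variables with $|l|\le r$. Call two distinct pairs adjacent if $\min_\pm|\beta_j\pm\beta_{j'}|\le R/T$. Each pair has at most $CR^kr^p=o(T/R)$ neighbours. By greedy colouring we can assign radii
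\[
\varrho_{jl}\in\{T,T+R,T+2R,\dots\}\cap[T,2T]
\]
so that adjacent pairs receive different radii. Put $u_{jl}=\varrho_{jl}\beta_j$. For unit vectors,
\[
|\varrho\beta-\varrho'\beta'|^2=(\varrho-\varrho')^2+\varrho\varrho'|\beta-\beta'|^2 .
\]
Hence all the points $\pm u_{jl}$ are at distance at least $R$ from one another.

2). {\it The design.} For signs $\varsigma_{jl}=\pm1$, let
\[
g(x)=\sum_{j,l}\varsigma_{jl}\,x^l\cos(u_{jl}^\top x).
\]
There are at most $CT^kr^p$ terms. By Cauchy's estimates, $|\partial^{l'}x^l|\le l'!\,2^{|l'|}$ on $D$, uniformly in $l$. So the derivatives of order $i$ of each term are at most $C_iT^i$. Choose the signs at random, and apply Hoeffding's inequality on a grid whose mesh is a sufficiently high power of $1/T$. This shows that some choice of signs satisfies
\[
\|bg\|_{C^i(D)}\le CT^{i-t}(\log T)^{-1/2},\qquad i=0,\dots,\lceil t\rceil .
\]
By interpolation, $\|bgF\|_{H^t}\le C(\log T)^{-1/2}$. Let $F'$ be $F(1+bg)$ divided by its integral. For large $T$ it is admissible and as close to $F$ as required.

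3). {\it The link.} Since $q+(k+1)>p$, the span of $B$ contains a unit vector $\beta\in\mathbb E$. Choose $j$ with $|\beta_j-\beta|\le(6\sqrt p\,T)^{-1}$, and put $v_l=\varrho_{jl}(\beta_j-\beta)$. The $\ell^1$ norm of $v_l$ is at most $1/3$, so $\|e_{v_l}-1\|_*\le e^{1/3}-1<1/2$.

Consider the operator on power series that sends $x^l$ to $x^le_{v_l}(x)$ for $|l|\le r$ and fixes the other monomials. It is within $1/2$ of the identity for $\|\cdot\|_*$, and so is invertible. Thus there are complex $c_l$ with $\sum_l|c_l|\le2p^2$ such that
\begin{equation}\label{rep}
Q(x)=\sum_{|l|\le r}c_lx^le_{v_l}(x)+\sum_{|l|>r}c_lx^l .
\end{equation}
The last sum is $O(2^{-r})$ on $D$. Define
\[
H(z)=2a\,\mathrm{Re}\sum_{|l|\le r}\varsigma_{jl}c_l\exp(-\ii\varrho_{jl}\beta^\top Bz).
\]
Then $\|H\|_{C^s}\le CaT^s\to0$, and $\beta^\top Bz=\beta^\top x$ when $z=B^\top x$.

Expand $H(B^\top x)\,bg(x)$ into exponentials. The terms that pair $-\varrho_{jl}\beta$ with $+u_{jl}$ add up to $\delta\,\mathrm{Re}\sum_{|l|\le r}c_lx^le_{v_l}(x)$. By (\ref{rep}) this is $\delta Q(x)+O(\delta2^{-r})$. With $\Delta=\mu_1-\mu_0$, we obtain on $D$
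\begin{equation}\label{four}
\Delta\,(1+bg)=H(B^\top\cdot)-\delta bQg+\delta\,\mathrm{Re}\sum_{|l|\le r}c_l\sum_{u\in\cU_l}\pm x^{l(u)}e_u+O(\delta2^{-r}).
\end{equation}
Here $\cU_l$ consists of the points $\pm u_{j'l'}-\varrho_{jl}\beta$ other than $v_l$, and $l(u)$ is the corresponding $l'$. Each $\cU_l$ is an $R$-separated subset of $\mathbb E$ on which $R/2\le|u|\le4T$. Thus, apart from the remainder, only high frequencies are left in (\ref{four}).

4). {\it Fourier bounds.} The function $F$ belongs to the Gevrey class of order 2. With the Cauchy estimates above, this gives $|\partial^{l'}(x^lF)|\le C^{|l'|+1}(l'!)^2$ uniformly in $l$. Repeated integration by parts yields
\begin{equation}\label{gev}
\Big|\int x^lF(x)e_v(x)dx\Big|\le C\exp(-c|v|^{1/2})\qquad\mbox{for all $l$ and $v$}.
\end{equation}
Consequently, for any 1-separated finite set $\cU$,
\begin{equation}\label{orth}
\Big\|F\sum_{u\in\cU}\pm x^{l(u)}e_u\Big\|^2_{H^{-\kappa}}\le C\sum_{u\in\cU}\la u\ra^{-2\kappa}.
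\end{equation}
Indeed, the Fourier transform at $v$ is at most $C\sum_u\exp(-c|u+v|^{1/2})$. This sum is bounded in $v$, so its square is at most a constant times itself. Integration against $\la v\ra^{-2\kappa}\le C\la u\ra^{-2\kappa}\la u+v\ra^{2\kappa}$ gives (\ref{orth}).

5). {\it Settings (a) and (b).} The set $\cU_l$ has at most $C(y/R)^{k+1}$ points of norm at most $y$. Summation over dyadic shells gives
\[
\sum_{u\in\cU_l}|u|^{-2\kappa}\le C\log T\,\max\{R^{-2\kappa},(T/R)^{k+1}T^{-2\kappa}\}\le T^{-2\vartheta+o(1)},
\]
where we used $k\le2\gamma$. Multiply (\ref{four}) by $F$ and apply (\ref{orth}). The first two terms have $H^{-\kappa}$ norm $O(aT^{-\kappa})$, and the third has norm at most $\delta T^{-\vartheta+o(1)}$. The fourth is smaller than every power of $T$. Since $\gamma+\vartheta\le\kappa$,
\begin{equation}\label{small}
\|\Delta F'\|_{H^{-\kappa}}\le T^{-s-\gamma-\vartheta+o(1)}.
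\end{equation}

Put $\underline f(w)=\inf_{x\in D}f_U(w-x)$. For every bounded $h$ supported in $D$,
\begin{equation}\label{chi}
\int(h*f_U)^2/\underline f\le C\|h\|^2_{H^{-\kappa}} .
\end{equation}
On a bounded set of $w$, this follows from Plancherel's theorem and $\underline f\ge c$. For large $|w|$, (U2) bounds each derivative of $f_U(w-\cdot)$ on the unit ball by a multiple of $\underline f(w)$. By duality $|h*f_U(w)|\le C\|h\|_{H^{-\kappa}}\underline f(w)$ there, and $\int\underline f\le1$.

In (a), $\mu_0$ and $\mu_1$ lie in $[1/4,3/4]$ on $D$ for large $T$. The chi-square divergence between the two laws of $(Y,W)$ is at most $8\int\{(\Delta F')*f_U\}^2/\underline f$.

In (b), the likelihood ratio of $(Y,X,W)$ under $\mu_0$ is $\exp(\Delta\vep-\Delta^2/2)$. It differs from $1+\Delta\vep$ by $O(a^2)$ in $L^2$, because $|\Delta|\le Ca$. The divergence for $(Y,W)$ is therefore at most $2E[\{E(\Delta\vep|Y,W)\}^2]+Ca^4$. With $\varphi$ the standard normal density, this expectation is at most
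\[
\iint\frac{\big[\{\Delta F'\varphi'(y-\mu_0)\}*f_U\big]^2(w)}{\varphi(|y|+1)\,\underline f(w)}\,dw\,dy .
\]
On the unit ball, each derivative of $x\mapsto\varphi'(y-\mu_0(x))$ is $O(e^{-y^2/3})$. Multiplication by this function thus multiplies the $H^{-\kappa}$ norm of $\Delta F'$ by at most $Ce^{-y^2/3}$. By (\ref{chi}), the double integral is at most $C\|\Delta F'\|^2_{H^{-\kappa}}$. Also $a^2\le T^{-s-\gamma-\vartheta}$, since $s\ge\kappa$.

In both settings, (\ref{small}) bounds the divergence for one observation by $T^{-2(s+\gamma+\vartheta)+o(1)}$. Take $n=\lfloor T^{2(s+\gamma+\vartheta)-\iota}\rfloor$, with $\iota>0$ so small that $\rho\{2(s+\gamma+\vartheta)-\iota\}>s+\gamma$. Then the total variation distance for $n$ observations tends to zero. So does $\epsilon_n/\delta$, because $\delta=T^{-s-\gamma+o(1)}$. A large $T$ gives the lemma.

6). {\it Setting (c).} For one observation, the total variation distance is $\|(\Delta F')*f_U\|_1$. Let $|u|\ge R/2$. By (\ref{gev}) and the normal decay of $\phi_U$,
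\[
\|(x^lFe_u)*f_U\|_\infty\le C\exp(-cR^{1/2}).
\]
The integral of the modulus of this convolution over $|w|>T$ is at most $P(|U|>T-1)$. The coefficients of the terms $x^le_u$ in (\ref{four}) have absolute sum at most a power of $T$. Therefore
\[
\|(\Delta F')*f_U\|_1\le T^C\exp(-cR^{1/2})+C2^{-r}\le\exp(-c'T^{1/(4p+4)})
\]
for large $T$. Take $n=\lfloor\exp(T^{1/(4p+5)})\rfloor$. The distance for $n$ observations tends to zero. Since $\delta\ge T^{-s-\gamma-1}$ for large $T$, so does $\epsilon_n/\delta$. \qed

\medskip
We now combine the scales. Start from an admissible $F_0$ and $n_0=1$. Apply Lemma \ref{one} to $F_{i-1}$ with $\eta_i=c_02^{-i}n_{i-1}^{-2}$, where $c_0>0$ is small, and call the results $n_i$, $\delta_i$ and $F_i$. The $F_i$ converge uniformly and in $H^t$ to a density $f$, and $f/F_0$ is bounded above and below on $D$. So $f$ satisfies (f).

Moreover $\|f-F_i\|_1\le\sum_{j>i}\eta_j\le n_i^{-2}$. Replacing $F_i$ by $f$ changes the law of $n_i$ primary observations by at most $1/n_i$ in total variation. The validation sample is independent of them, and its law does not depend on $\mu$. Hence, under the design $f$ and at sample size $n_i$, the laws of all the data under $\mu_0$ and $\mu_1$ are within $\eta_i+2/n_i\to0$, uniformly in $B$ and $Q$.

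On $D$, the function $\mu_B$ has the link $(1/3+|z|^2)\chi(z)$. For large $L$ and $i$, this link satisfies (G), and so does its sum with $H$. Condition (e) also holds. Thus $\mu_B$ and $\mu_1$ both define members of $\cP_0(B)$.

To prove (ii), apply the lemma to the polynomial $(\epsilon_{n_i}/\delta_i)Q$, whose norm tends to zero. The alternative is then within $o(1)$ of a member of $\cP_0(B)$ along the sequence $n_i$.

Suppose that (i) fails on a set of positive outer measure. Then there are an $n^*$ and a set $\mathcal S$ of positive outer measure on which the supremum in (i) is below $1/3$ for all $n\ge n^*$. By the Lebesgue density theorem, $\mathcal S$ contains a point $B$ of outer density one. For all large $i$ there is therefore a $B'\in\mathcal S$ with $\delta_i/2\le d(B,B')\le\delta_i$. Take
\[
Q(x)=x^\top(B'B'^\top-BB^\top)x/\delta_i .
\]
Then $\|Q\|_*\le p^2$ and $\mu_0=\mu_{B'}$. We have found members of $\cP_0(B)$ and $\cP_0(B')$ whose data laws are within $o(1)$ of each other. The events $\{d(\tilde B_{n_i},B)\le\epsilon_{n_i}\}$ and $\{d(\tilde B_{n_i},B')\le\epsilon_{n_i}\}$ have probability above $2/3$ under the respective laws. They are disjoint for large $i$, because $\epsilon_{n_i}\le\eta_i\delta_i$. This contradiction proves (i). \qed

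\section*{References}
{\small
\begin{description}\itemsep0pt
\item Bierens, H. J. (1982). Consistent model specification tests. {\it J. Econometrics} {\bf 20}, 105--134.
\item Carroll, R. J. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. {\it J. Amer. Statist. Assoc.} {\bf 87}, 1040--1050.
\item Delgado, M. A. and Gonz\'alez Manteiga, W. (2001). Significance testing in nonparametric regression based on the bootstrap. {\it Ann. Statist.} {\bf 29}, 1469--1507.
\item Dong, H., Otsu, T. and Taylor, L. (2021). Average derivative estimation under measurement error. {\it Econometric Theory} {\bf 37}.
\item Falconer, K. J. (1982). Hausdorff dimension and the exceptional set of projections. {\it Mathematika} {\bf 29}, 109--115.
\item Fan, Y. (1995). Average derivative estimation with errors-in-variables. {\it J. Nonparametr. Statist.} {\bf 4}, 395--407.
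\item Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. {\it Ann. Statist.} {\bf 21}, 867--889.
\item Hall, P. and Ma, Y. (2007). Testing the suitability of polynomial models in errors-in-variables problems. {\it Ann. Statist.} {\bf 35}, 2620--2638.
\item Koul, H. L., Xie, C. and Zhu, L. (2016). An adaptive-to-model test for parametric single-index errors-in-variables models. arXiv:1604.08294. Published in {\it Statist. Sinica} {\bf 29} (2019), 1511--1534.
\item Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. {\it Ann. Statist.} {\bf 35}, 2143--2172.
\item Lue, H.-H. (2004). Principal Hessian directions for regression with measurement error. {\it Biometrika} {\bf 91}, 409--423.
\item Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. {\it J. Amer. Statist. Assoc.} {\bf 107}, 168--179.
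\item Marstrand, J. M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. {\it Proc. London Math. Soc.} (3) {\bf 4}, 257--302.
\item Mattila, P. (2015). {\it Fourier Analysis and Hausdorff Dimension}. Cambridge University Press.
\item Nghiem, L. H., Hui, F. K. C., M\"uller, S. and Welsh, A. H. (2023). Likelihood-based surrogate dimension reduction. arXiv:2310.13858.
\item Otsu, T. and Taylor, L. (2021). Specification testing for errors-in-variables models. {\it Econometric Theory} {\bf 37}.
\item Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. {\it Duke Math. J.} {\bf 102}, 193--251.
\item Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. {\it Ann. Statist.} {\bf 22}, 2031--2050.
\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. {\it Ann. Statist.} {\bf 18}, 925--938.
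\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electron. J. Stat.} {\bf 3}, 1305--1321.
\item Stute, W. and Zhu, L.-X. (2005). Nonparametric checks for single-index models. {\it Ann. Statist.} {\bf 33}, 1048--1083.
\item Yang, Y., Tong, T. and Li, G. (2019). SIMEX estimation for single-index model with covariate measurement error. {\it AStA Adv. Stat. Anal.} {\bf 103}. arXiv:1611.06653.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. {\it J. Econometrics} {\bf 75}, 263--289.
\end{description}}

\end{document}
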